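\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\spn}{\operatorname{sp}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Freezing in Risk-Sensitive Stochastic Games]{A Freezing Transition in Random Zero-sum Risk-Sensitive Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large the risk-sensitivity parameter $\gamma$ of a zero-sum stochastic game must be before optimal strategies become pure. The games have a fixed finite state space, $n\to\infty$ actions per player, and i.i.d.\ rewards with a log-concave density and all exponential moments. We find an explicit threshold $\gamma_n^*$, which is $n$ for uniform rewards on $[0,1]$ and asymptotically $\sqrt2(\ln n)^{3/2}$ for standard normal rewards. In the discounted game, for every transition law, all optimal first-stage probabilities of both players tend to zero up to the threshold. At any larger fixed multiple of it, both players concentrate on a bounded number of actions but do not play purely. Just above the threshold their probabilities have a Poisson--Dirichlet limit. If the transition law is non-random and its non-zero entries are bounded below, the strategies are asymptotically pure if and only if $\gamma/\gamma_n^*\to\infty$. The same threshold governs the ergodic game with uniformly positive transition probabilities.
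\end{abstract}

\medskip
{\small\textsc{Key words:} Risk-sensitive stochastic games, random games, Shapley equation, Poisson equation, Poisson--Dirichlet distribution.}

\section{Introduction}

In a zero-sum risk-sensitive stochastic game, player 1 maximizes and player 2 minimizes the certainty equivalent
$$\frac1\gamma\ln \E e^{\gamma X}$$
of the total reward $X$. B\"auerle and Rieder \cite{br} proved that the discounted game has a value and optimal Markov policies. In their model the players' own randomization counts as risk. In Example 3.6 of \cite{br}, a one-period game with two actions, the optimal strategies become pure as $|\gamma|\to\infty$. The authors explain this by the players' wish to reduce the variability they create. They point to a similar result of Basu and Ghosh \cite{bg} for the average reward, and they leave the discounted case open. The effect cannot occur in every game, since in matching pennies the uniform strategies are optimal for all $\gamma$. This paper determines how far it extends to typical games with many actions.

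For a single decision maker, the dependence of optimal discounted policies on $\gamma$ is studied in \cite{ja,bps}. For risk-neutral matrix games with i.i.d.\ entries there are results on the value \cite{co,cm} and on the optimal supports \cite{be,jo,ro}. For example, Jonasson \cite{jo} shows that in a Gaussian game the support contains a positive fraction of all actions. Limit laws for the pure minimax of a random matrix go back to \cite{ct}. The first group of results on random games corresponds to $\gamma=0$, and the pure minimax corresponds to $\gamma=\infty$. To our knowledge the passage between the two has not been determined, even for one period.

We take a fixed finite state space, $n$ actions per player and i.i.d.\ rewards whose density $p$ is log-concave and has all exponential moments. For $\gamma>0$ the threshold is
$$\gamma_n^*=n\,p(z_n),\qquad\text{where}\quad\int_{z_n}^\infty p(z)\,dz=\frac{\ln n}{n}.$$
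Let $\beta$ be the discount factor and suppose that $\gamma\beta^t/\gamma_n^*\to c_\infty$. Theorem \ref{main} describes the optimal strategies of both players at stage $t$.
\begin{itemize}
\item If $c_\infty\le1$, their largest probability tends to zero.
\item If $1<c_\infty<\infty$, they are carried by a bounded number of actions, up to an arbitrarily small mass, and they stay away from pure strategies.
\item If $1<c_\infty<1/\beta$, their ranked probabilities converge to the Poisson--Dirichlet law with parameter $1/c_\infty$.
\end{itemize}
These statements hold for \emph{every} transition law, even one chosen after the rewards are known. They give a lower bound on the risk sensitivity needed for purification. The bound is sharp: if the transition law is non-random and its non-zero entries are bounded below, the strategies are asymptotically pure for $c_\infty=\infty$. All results are limits in probability or in law as $n\to\infty$. We make no claim about an individual game.

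Freezing with Poisson--Dirichlet weights is known from Derrida's random energy model \cite{de,ru}; see also \cite{bbm}. Our analysis of sums of random exponentials follows that theory. The threshold, however, is different. A Gibbs measure on $n$ standard normal energies freezes at $\sqrt{2\ln n}$, whereas the game freezes at a value larger by the factor $\ln n$. Two further steps are needed. First, above the threshold the linear program of the matrix game decouples, and both players use Gibbs weights of the column maxima. Second, below the threshold the value of the matrix game concentrates well enough to be summed over all future stages. This is why no assumption on the transitions is needed. The upper bound uses an isolation argument of the kind employed by Loff and Skomra \cite{ls} for turn-based games.

Section \ref{sec:model} contains the model and the definition of the threshold. Section \ref{sec:one} treats one-period games under arbitrary perturbations. The discounted game is solved in Section \ref{sec:disc} and the ergodic game in Section \ref{sec:erg}.

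\section{Model Formulation}\label{sec:model}

The state space $E$ has $d$ elements, and both players choose from $\{1,\dots,n\}$. In state $x$, the actions $a$ and $b$ give player 1 the reward $r(x,a,b)$, and the next state has law $Q(\cdot|x,a,b)$. The rewards are drawn once and are known to both players. The symbols $\PP$ and $\E$ refer to this draw. Throughout we assume:
\begin{itemize}
\item[(A1)] The $r(x,a,b)$ are i.i.d.\ with a log-concave density $p$, and $\int e^{\gamma z}p(z)\,dz<\infty$ for all $\gamma\in\R$.
\end{itemize}
The data $d$, $p$ and $\beta\in(0,1)$ are fixed, $n\to\infty$, and $\gamma=\gamma(n)$ is non-random. Until Section \ref{sec:neg} we take $\gamma>0$. The kernel $Q$ may depend measurably on $n$, $\gamma$ and the rewards. For the upper bound in the discounted game we also need:
\begin{itemize}
\item[(A2)] $Q$ is non-random, and its non-zero entries are at least $q_0$, where $q_0>0$ does not depend on $n$.
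\end{itemize}
For instance, every non-random deterministic transition law satisfies (A2).

Write $\val B$ for the value of the matrix game $B$ in which the row player maximizes. For $s>0$ let $V(x,s)$ be the value of the game with initial state $x$ and payoff $\exp(s\sum_{k\ge0}\beta^kr(X_k,A_k,B_k))$. Each realization is a finite game. By Theorem 4.1 of \cite{br}, applied after adding a constant to $r$, this value exists and satisfies
\begin{equation}\label{shapley}
V(x,s)=\val\Big(e^{s r(x,a,b)}\sum_yQ(y|x,a,b)V(y,\beta s)\Big)_{a,b}.
\end{equation}
Moreover, one obtains optimal policies for the parameter $\gamma$ by playing at stage $t$ a saddle point $(\mu,\nu)$ of the matrix in \eqref{shapley} with $s=\gamma\beta^t$. Conversely, the first decision of any optimal policy is optimal in this matrix game with $s=\gamma$. Otherwise the opponent could exploit it once and play optimally afterwards. Below, $(\mu,\nu)$ is an arbitrary measurable choice of saddle point.

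Let $\bar F(z)=\int_z^\infty p$, let $g:(0,1)\to\R$ be its inverse, and put
$$L=\ln n,\qquad \gamma_n^*=n\,p\big(g(L/n)\big).$$
The variables $s$ and $c$ are always related by $c=s/\gamma_n^*$.

\begin{example}
For the uniform law on $[0,1]$ we have $\gamma_n^*=n$. For the density $k(1-z)^{k-1}$ on $[0,1]$ with $k\ge1$ we have $\gamma_n^*=k\,n^{1/k}L^{1-1/k}$. For the standard normal law, $p(g(u))\sim u\sqrt{2\ln(1/u)}$ as $u\to0$, so $\gamma_n^*\sim\sqrt2\,L^{3/2}$.
\end{example}

We use the usual symbols $O_P$ and $o_P$, and ``w.h.p.'' means with probability tending to one. Estimates are meant for large $n$, and the constants $C$ do not depend on $n$ or $c$. Let $\Gamma_1<\Gamma_2<\dots$ be the points of a unit Poisson process on $(0,\infty)$. We say that a random mixed strategy $\mu$, depending on $n$,
\begin{itemize}
\item is \emph{diffuse} if $\|\mu\|_\infty\to0$ in probability;
\item is \emph{frozen} if for each $\varepsilon>0$ there is $K$ such that, for large $n$, its $K$ largest weights sum to at least $1-\varepsilon$ with probability at least $1-\varepsilon$;
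\item is \emph{properly mixed} if $1/(1-\|\mu\|_\infty)=O_P(1)$;
\item is \emph{asymptotically pure} if $\|\mu\|_\infty\to1$ in probability;
\item \emph{has limit $PD(\alpha)$}, where $0<\alpha<1$, if its decreasing rearrangement converges in law in $\ell^1$ to $\big(\Gamma_k^{-1/\alpha}/\sum_j\Gamma_j^{-1/\alpha}\big)_{k\ge1}$.
\end{itemize}
The last law is the Poisson--Dirichlet distribution $PD(\alpha,0)$ of \cite{py}.

Two standard inequalities from \cite{blm} will be used. Hoeffding's inequality says that a sum of independent variables, with ranges of length $\ell_i$, exceeds its mean by $y$ with probability at most $\exp(-2y^2/\sum\ell_i^2)$. The Efron--Stein inequality says that a square integrable function $f$ of independent variables satisfies $\operatorname{Var}f\le\sum_b\E(f-f^{(b)})^2$, whenever $f^{(b)}$ does not depend on the $b$-th variable.

\section{One-Period Game}\label{sec:one}

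In this section the state is fixed and omitted. The variables $\xi_{ab}=n\bar F(r(a,b))$ are independent and uniform on $(0,n)$. Define the increasing function
$$H(z)=\gamma_n^*\big(g(L/n)-g(z/n)\big),\qquad 0<z<n.$$
Then $s\,r(a,b)=s\,g(L/n)-cH(\xi_{ab})$. Up to a scalar factor, the matrix of the one-period game is therefore
$$A=A(c)=\big(e^{-cH(\xi_{ab})}\big)_{a,b}.$$
We begin with deterministic facts.

\begin{lemma}\label{matrix}
Let $B$ be a matrix with positive entries, value $v$ and saddle point $(\mu,\nu)$. Put $w_b=1/\max_aB_{ab}$ and $\psi(a,b)=\mu_aB_{ab}\nu_b/v$.
\begin{itemize}
\item[a)] $\nu_b\le vw_b$, and $\max_bw_b\le1/v\le\sum_bw_b$.
\item[b)] $\psi$ is a probability measure with marginals $\mu$ and $\nu$. It gives mass at most $\varepsilon$ to the entries with $B_{ab}\le\varepsilon v$. Moreover $\mu_a\le2\nu(\{b:B_{ab}>v/2\})$.
\item[c)] After deleting column $b$, the value lies between $v$ and $v/(1-\nu_b)$.
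\item[d)] Let $M$ be a real matrix and $\phi=\min_b\max_aM_{ab}=\max_aM_{ab^*}=M_{a^*b^*}$. Put $\Delta_b=\max_aM_{ab}-\phi$, let $N\ge\sum_be^{-2\Delta_b}$, and let
$$\Delta=\min\Big\{\min_{b\ne b^*}\Delta_b,\ \min_{a\ne a^*}(\phi-M_{ab^*})\Big\}.$$
If $c\ge2$ and $e^{cM_{ab}}\le B_{ab}\le\kappa e^{cM_{ab}}$ for all $a,b$, then
$$e^{c\phi}/N\le v\le\kappa e^{c\phi},\qquad \psi(a^*,b^*)\ge1-2\kappa Ne^{-(c-2)\Delta}.$$
\end{itemize}
\end{lemma}

\begin{proof}
a) We have $B_{ab}\nu_b\le v$ for all $a$, which is the first claim. Summing it over $b$ gives the upper bound on $1/v$. The lower bound comes from playing a single column.

b) The marginals follow from complementary slackness, and the second claim from $\psi(a,b)=\mu_a\nu_bB_{ab}/v$. In row $a$, the entries $B_{ab}\le v/2$ carry $\psi$-mass at most $\mu_a/2$. The other entries carry at most the $\nu$-mass of their columns.

c) Deleting a column cannot help player 2, who can still use $\nu$ conditioned on the remaining columns.

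d) The bounds on $v$ follow from a). Also $\nu_b\le\kappa e^{-c\Delta_b}$, so $\sum_{b\ne b^*}\nu_b\le\kappa Ne^{-(c-2)\Delta}$. Finally $\sum_{a\ne a^*}\psi(a,b^*)\le\max_{a\ne a^*}B_{ab^*}/v\le\kappa Ne^{-c\Delta}$.
\end{proof}

The next lemma explains the choice of $\gamma_n^*$.

\begin{lemma}\label{H}
\begin{itemize}
\item[a)] $H(L+z)\to z$ and $H'(L+z)\to1$ locally uniformly in $z$.
\item[b)] $H(z)\ge L\ln(z/L)$ for all $z$. Further, $H(z)\le-(1-L/n)(L-z)$ for $z\le L$, and $H(z)\le2(z-L)$ for $L\le z\le2L$.
\item[c)] The function $\tau\mapsto g(e^{-\tau})$ is concave, $|g(u)|+|g(1-u)|=o(\ln(1/u))$ as $u\to0$, and $\gamma_n^*\le Cn$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $I=p\circ g$. Then $g'=-1/I$, and $I'=-(\ln p)'\circ g$ is non-increasing. So $I$ is positive and concave on $(0,1)$; see also \cite{bo}. Hence $I(u)/u$ is non-increasing and $I(u)/(1-u)$ is non-decreasing. It follows that $H'(z)=I(L/n)/I(z/n)$ lies between $L/z$ and $(n-L)/(n-z)$. Since $H(L)=0$, integration gives a) and b).

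The derivative of $g(e^{-\tau})$ is $e^{-\tau}/I(e^{-\tau})$, which is non-increasing in $\tau$. The growth bound follows from Markov's inequality and the exponential moments. The last claim holds because a log-concave density is bounded.
\end{proof}

Let $m_b<m_b'$ be the two smallest entries of column $b$ of $\xi$. Order the columns so that $m_{b_1}>m_{b_2}>\dots$. Let $a_k$ be the row in which $m_{b_k}$ is attained, and put $Y_k=H(m_{b_k})$. Thus $b_1$ is the column with the smallest maximal reward.

\begin{lemma}\label{extreme}
\begin{itemize}
\item[a)] For fixed $K$, both $(m_{b_k}-L)_{k\le K}$ and $(Y_k)_{k\le K}$ converge in law to $(-\ln\Gamma_k)_{k\le K}$. For fixed $k$ and $T$, the difference $H(m'_{b_k})-Y_k$ converges in law to a standard exponential variable, and $\#\{a:H(\xi_{ab_k})\le T\}=O_P(1)$.
\item[b)] For $\alpha>1$ we have $Z_\alpha:=\sum_ke^{\alpha Y_k}=O_P(1)$, and for all $\varepsilon>0$
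$$\lim_{K\to\infty}\limsup_n\PP\Big(\sum_{k>K}e^{\alpha Y_k}>\varepsilon\Big)=0.$$
\item[c)] $\E Y_1^4+\E Y_2^4\le C$.
\item[d)] Fix $C_0\ge1$. W.h.p.\ each row contains at most $8C_0L$ entries $\xi_{ab}\le C_0L$, and at most one of them lies in a column with $m_b\ge3L/4$.
\end{itemize}
\end{lemma}

\begin{proof}
a) The $m_b$ are independent, and $n\PP(m_b>L+z)=n(1-(L+z)/n)^n\to e^{-z}$. This gives the Poisson limit. Given the column minima and their positions, the other entries of column $b$ are independent and uniform on $(m_b,n)$. Hence $m'_{b_k}-m_{b_k}$ is asymptotically exponential, and column $b_k$ has $O_P(1)$ entries below $L+T+1$. Now apply Lemma \ref{H}a).

b) On $(0,L]$ the density of $m_b$ is at most $2e^{-z}$. Take $1<\alpha'<\alpha$ and $T>0$. By Lemma \ref{H}b),
$$\E\sum_be^{\alpha H(m_b)}1_{\{m_b\le L-T\}}\le2n\int_0^{L-T}e^{-\alpha'(L-z)-z}dz\le\frac{2e^{-(\alpha'-1)T}}{\alpha'-1}.$$
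Moreover $\PP(m_{b_K}>L-T)\to\PP(\Gamma_K<e^T)$. Choose first $T$ and then $K$ large.

c) The distribution function and the survival function of a log-concave density are log-concave. Hence order statistics of i.i.d.\ variables with a log-concave density again have log-concave densities. The variable $Y_k$ is an affine function of an order statistic of the column maxima of $r$, so its density is log-concave. By Borell's lemma \cite{bor}, a tight family of real log-concave laws has uniformly exponential tails. Tightness holds by a).

d) In a given row the number of such entries is binomial with mean $C_0L$. It reaches $8C_0L$ with probability at most $(e/8)^{8C_0L}\le n^{-8}$. The second claim fails with probability at most
$$n^3\Big(\frac{C_0L}n\Big(1-\frac{3L}{4n}\Big)^{n-1}\Big)^2=O(L^2n^{-1/2}).\qedhere$$
\end{proof}

For $c<1$ we distinguish two cases. Call $c$ \emph{mild} if $cH(n^{3/4})\le L/100$, and \emph{steep} otherwise. Write $U_{ab}=\xi_{ab}/n$ and $h(u)=e^{-cH(nu)}$. Thus $A_{ab}=h(U_{ab})$, and $h$ is a constant multiple of $e^{sg}$. Let $\Omega_0$ be the event that all $U_{ab}$ lie in $[n^{-3},1-n^{-3}]$. Its probability is at least $1-2/n$.

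\begin{lemma}\label{mild}
Let $c$ be mild and $\varepsilon=n^{-1/7}(s\wedge1)$. There are non-random numbers $\bar h>0$ and $G\ge\bar h(s\wedge1)/C$ such that the following holds on $\Omega_0$, except with probability at most $n^{-2}$.
\begin{itemize}
\item[a)] $|\val A-\bar h|\le\varepsilon\bar h$.
\item[b)] For each $a$, player 2 has a mixed strategy against which every row of $A$ yields at most $(1+\varepsilon)\bar h$, and row $a$ yields at most $(1+\varepsilon)\bar h-G$.
\item[c)] For each $b$, player 1 has a mixed strategy against which every column of $A$ yields at least $(1-\varepsilon)\bar h$, and column $b$ yields at least $(1-\varepsilon)\bar h+G$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $h_0$ be $h$ with its argument truncated to $[n^{-3},1-n^{-3}]$. Put $\bar h=\int_0^1h_0$ and $G=\int_0^1|h_0-h(1/2)|$. The averages of $h_0$ over $(0,1/2)$ and $(1/2,1)$ are $\bar h+G$ and $\bar h-G$. Since $h_0$ is non-increasing,
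$$G\ge\big(1-e^{-s(g(1/4)-g(1/2))}\big)\bar h/4\ge\bar h(s\wedge1)/C,\qquad \bar h\ge n^{-1/4}h(n^{-1/4}).$$
The concavity in Lemma \ref{H}c) gives
$$s\big(g(n^{-3})-g(n^{-1/4})\big)\le4s\big(g(L/n)-g(n^{-1/4})\big)=4cH(n^{3/4})\le L/25.$$
Also $g(n^{-3})-g(1-n^{-3})\le L$. So the range of $h_0$ has length at most
$$h(n^{-3})(sL\wedge1)\le n^{1/25+1/4}L(s\wedge1)\bar h\le n^{1/3}(s\wedge1)\bar h.$$
By Hoeffding's inequality, an average of at least $n/3$ independent values of $h_0$ differs from its mean by more than $\varepsilon\bar h$ with probability at most $2\exp(-\frac23n^{1/21})$.

For a), apply this to all row and column averages. For b), use the uniform strategy on $\{b:U_{ab}>1/2\}$ and apply the bound to every row, conditionally on this set. For c), use the uniform strategy on $\{a:U_{ab}<1/2\}$. These sets all have at least $n/3$ elements, except with exponentially small probability. A union bound over the $O(n^2)$ averages finishes the proof.
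\end{proof}

\begin{lemma}\label{steep}
Let $c_0<1$. There is $\eta>0$ such that for every steep $c\le c_0$, with probability at least $1-n^{-\eta}$, each column of $A$ has two entries of size at least $n^\eta\val A$. Moreover $s\to\infty$ uniformly over steep $c$.
\end{lemma}

\begin{proof}
Choose $\delta\in(0,1/4)$ with $\delta':=\delta+c_0\ln(1-\delta)>0$, and put $\eta=\min\{\delta',1/100\}/6$. The number of columns with $m_b>(1-\delta)L$ is binomial with mean asymptotic to $n^\delta$. Except with probability $O(1/n)$ there are at least $k=\lceil n^\delta/2\rceil$ of them. Take the first $k$.

Given these columns, their entries $\xi_{ab}$ are independent and uniform on $((1-\delta)L,n)$. Each is at most $n^{3/4}$ with probability at most $n^{-1/4}$, and $kn^{-1/4}\le1$. Hence the probability that some row contains $L$ or more such entries in these columns is at most $n/\lceil L\rceil!\le1/n$. Outside these events, the uniform strategy on the $k$ columns and Lemma \ref{H}b) give
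$$\val A\le\frac Lk\,e^{-cH((1-\delta)L)}+e^{-cH(n^{3/4})}\le2Ln^{-\delta'}+n^{-1/100}\le n^{-5\eta}.$$
Next, $\PP(m_b'>(1+2\eta)L)\le CLn^{-1-2\eta}$. So, except with probability $CLn^{-2\eta}$, every column of $A$ has two entries of size at least $e^{-cH((1+2\eta)L)}\ge n^{-4\eta}$. This proves the first claim.

For steep $c$ we have $L/100<s\big(g(L/n)-g(n^{-1/4})\big)$. The bracket is $o(L)$ by Lemma \ref{H}c), which proves the second claim.
\end{proof}

We can now treat the one-period game together with the perturbations that future rewards will cause.

\begin{theorem}\label{one}
Assume (A1) and let $c=c(n)\to c_\infty\in[0,\infty]$. Let $B$ be a random matrix and $\kappa\ge1$ a random number, both depending on $A$ in any way, such that $A\le B\le\kappa A$ entrywise. Let $(\mu,\nu)$ be a saddle point of $B$.
\begin{itemize}
\item[a)] If $c_\infty=0$ and $\ln\kappa=o_P(s\wedge1)$, then $\mu$ and $\nu$ are diffuse.
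\item[b)] If $0<c_\infty\le1$ and $\kappa=O_P(1)$, then $\mu$ and $\nu$ are diffuse.
\item[c)] If $c_\infty>1$ and $\ln\kappa=O_P(c)$, then $\mu$ and $\nu$ are frozen.
\item[d)] If $1<c_\infty<\infty$ and $\kappa=O_P(1)$, then $\mu$ and $\nu$ are properly mixed.
\item[e)] If $1<c_\infty<\infty$ and $\kappa\to1$ in probability, then $\mu$ and $\nu$ have limit $PD(1/c_\infty)$, and $\mu_{a_k}-\nu_{b_k}\to0$ in probability for each $k$.
\end{itemize}
\end{theorem}

\begin{proof}
We use $v$, $w_b$ and $\psi$ from Lemma \ref{matrix}. Note that $\val A\le v\le\kappa\val A$ and
\begin{equation}\label{w}
e^{cY_k}/\kappa\le w_{b_k}\le e^{cY_k}.
\end{equation}

a) Passing to subsequences, we may assume that $c$ is always mild or always steep.

In the mild case, play $\mu$ and $\nu$ against the strategies of Lemma \ref{mild}. W.h.p., for all $a$ and $b$,
$$(1-\varepsilon)\bar h\le v\le\kappa\big((1+\varepsilon)\bar h-\mu_aG\big),\qquad (1-\varepsilon)\bar h+\nu_bG\le v\le\kappa(1+\varepsilon)\bar h.$$
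Both $\varepsilon$ and $\kappa-1$ are $o_P(s\wedge1)=o_P(G/\bar h)$, so $\mu$ and $\nu$ are diffuse.

In the steep case put $v_0=\val A$ and work on the event of Lemma \ref{steep} with $c_0=1/2$. Lemma \ref{matrix}a) gives $\|\nu\|_\infty\le\kappa n^{-\eta}$. For each $a$, let $\nu^a$ be an optimal strategy of player 2 in $A$ with row $a$ deleted, chosen as a function of the remaining rows. This smaller game has value at most $v_0$, and each of its columns has an entry of size at least $n^\eta v_0$. Hence $\|\nu^a\|_\infty\le n^{-\eta}$.

Fix $u\in(0,1/4)$ and put $J_a=\{b:U_{ab}>u\}$. Since $J_a$ is independent of $\nu^a$, Hoeffding's inequality gives
$$\PP\big(\nu^a(J_a)<1-2u,\ \|\nu^a\|_\infty\le n^{-\eta}\big)\le\exp(-2u^2n^\eta).$$
Now play $\mu$ against $\nu^a$ conditioned on $J_a$. W.h.p., for all $a$,
$$v_0\le v\le\kappa\Big(\mu_ah(u)+(1-\mu_a)\frac{v_0}{1-2u}\Big).$$
W.h.p.\ each column has at least $un/4$ entries with $U_{ab}\le u/2$, so $v_0\ge uh(u/2)/4$. Since $s\to\infty$, we have $h(u)/h(u/2)\to0$, and thus $h(u)/v_0\to0$ in probability. It follows that $\|\mu\|_\infty\le2u+o_P(1)$, and $u$ was arbitrary.

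b) We first derive an estimate that holds whenever $0<c_\infty<\infty$ and $\kappa=O_P(1)$. By \eqref{w}, both $w_{b_k}$ and $1/w_{b_k}$ are $O_P(1)$ for fixed $k$. In particular $v=O_P(1)$. Put $R_k=\{a:\xi_{ab_k}\le2L\}$. By Lemma \ref{H}b),
$$B_{ab_k}\le\varepsilon_n:=\kappa\,2^{-cL}=o_P(1)\qquad\text{for }a\notin R_k.$$
For fixed $K$, the sets $R_1,\dots,R_K$ are w.h.p.\ disjoint by Lemma \ref{extreme}a) and d). Then every row satisfies $\sum_{k\le K}B_{ab_k}w_{b_k}\le1+\varepsilon_n\sum_{k\le K}w_{b_k}$. Letting player 2 play proportionally to $w_{b_1},\dots,w_{b_K}$, we obtain
\begin{equation}\label{decouple}
1/v\ge(1-o_P(1))\sum_{k\le K}w_{b_k}.
\end{equation}

Now let $c_\infty\le1$. By Lemma \ref{matrix}a), \eqref{w} and \eqref{decouple},
$$\|\nu\|_\infty\le(1+o_P(1))\,\kappa\,\frac{e^{cY_1}}{\sum_{k\le K}e^{cY_k}}.$$
The fraction converges in law to $\Gamma_1^{-c_\infty}/\sum_{k\le K}\Gamma_k^{-c_\infty}$. This tends to zero almost surely as $K\to\infty$, because $\Gamma_k\sim k$. So $\nu$ is diffuse.

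Next, $v\ge1/(ne^{cY_1})$. By Lemma \ref{H}b), an entry with $B_{ab}>v/2$ therefore satisfies
$$cL\ln(\xi_{ab}/L)\le L+cY_1+\ln(2\kappa).$$
W.h.p.\ all such entries have $\xi_{ab}\le C_0L$ with $C_0=e^{2/c_\infty}$. A column with $m_b<3L/4$ has $\nu_b\le ve^{cH(m_b)}\le vn^{-c/5}$. Lemmas \ref{matrix}b) and \ref{extreme}d) now give, w.h.p.,
$$\|\mu\|_\infty\le2\|\nu\|_\infty+16C_0L\,v\,n^{-c/5}=o_P(1).$$

c) Fix $\alpha\in(1,c_\infty)$ and put $T=(\ln\kappa)/c=O_P(1)$. Since $v\le\kappa e^{-cY_1}$ and $c\ge\alpha$,
$$\nu_{b_k}\le\min\{1,e^{c(Y_k-Y_1+T)}\}\le e^{\alpha(Y_k-Y_1+T)}.$$
By Lemma \ref{extreme}b), for given $\varepsilon\in(0,1)$ there is $K$ such that $\nu(\{b_1,\dots,b_K\})\ge1-\varepsilon$ with probability at least $1-\varepsilon$. So $\nu$ is frozen.

Further, $1/v\le\sum_ke^{cY_k}\le Z_\alpha^{c/\alpha}$. Hence $B_{ab}>\varepsilon v$ implies
$$H(\xi_{ab})\le T+\ln(1/\varepsilon)+|\ln Z_\alpha|=O_P(1).$$
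By Lemma \ref{extreme}a), only $O_P(1)$ rows have such an entry in one of the columns $b_1,\dots,b_K$. By Lemma \ref{matrix}b), these rows have $\mu$-mass at least $\nu(\{b_1,\dots,b_K\})-\varepsilon$. So $\mu$ is frozen.

d) By \eqref{w} and Lemma \ref{extreme}b), the sum $\sum_bw_b$ is $O_P(1)$, and its tail $\sum_{k>K}w_{b_k}$ is small in probability for large $K$. Together with \eqref{decouple} and Lemma \ref{matrix}a), this gives $v\sum_bw_b\to1$ in probability. Since $\nu_b\le vw_b$,
\begin{equation}\label{gibbs}
\sum_b|\nu_b-vw_b|=v\sum_bw_b-1=o_P(1).
\end{equation}
Thus $1/\nu_{b_k}=O_P(1)$ for fixed $k$. The $\psi$-mass of column $b_k$ outside $R_k$ is at most $\varepsilon_n/v=o_P(1)$, so
\begin{equation}\label{rows}
\mu(R_k)\ge\nu_{b_k}-o_P(1).
\end{equation}
Taking $k=1,2$ shows that both strategies are properly mixed.

e) By \eqref{w} and \eqref{gibbs}, the vector $(\nu_{b_k})_k$ is within $o_P(1)$ of $(e^{cY_k}/\sum_je^{cY_j})_k$ in $\ell^1$. By Lemma \ref{extreme}a) and b), the latter converges in law to $PD(1/c_\infty)$.

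For large $K$ the weights $\nu_{b_1},\dots,\nu_{b_K}$ have a sum close to one in probability, and the sets $R_1,\dots,R_K$ are w.h.p.\ disjoint. So \eqref{rows} improves to $\mu(R_k)=\nu_{b_k}+o_P(1)$. Put $\theta_k=\kappa\exp(-c(H(m'_{b_k})-Y_k))$. By Lemma \ref{extreme}a), $\theta_k$ converges in law to a variable which is almost surely less than one. For $a\ne a_k$ we have $\psi(a,b_k)\le\mu_aw_{b_k}B_{ab_k}\le\theta_k\mu_a$. Summing $\psi$ over column $b_k$ gives
$$\nu_{b_k}\le\mu_{a_k}+\theta_k\,\mu(R_k\setminus\{a_k\})+o_P(1).$$
Hence $(1-\theta_k)\mu(R_k\setminus\{a_k\})\le o_P(1)$, and so $\mu_{a_k}=\nu_{b_k}+o_P(1)$. The rows $a_1,\dots,a_K$ are w.h.p.\ distinct, so $\mu$ has the same limit as $\nu$.
\end{proof}

\begin{remark}
Part e) describes a game of hide and seek. Player 2 hides in the columns whose worst outcome is least harmful. Player 1 uses the row $a_k$ which produces that outcome in column $b_k$, and asymptotically does so with the same probability. Since $PD(\alpha)$ has expected sum of squares $1-\alpha$ (see \cite{py}), the one-period game satisfies
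$$\E\|\mu\|_2^2,\ \E\|\nu\|_2^2\ \longrightarrow\ \max\{0,1-1/c_\infty\}\qquad\text{for }0<c_\infty<\infty.$$
\end{remark}

\section{Infinite Horizon Discounted Game}\label{sec:disc}

\subsection{Positive risk-sensitivity $\gamma>0$}

Let $A_x(c)$ be the matrix of Section \ref{sec:one} in state $x$. For a function $f$ on $E$ write $\spn f=\max f-\min f$. Define
$$f_x(c)=\ln\val A_x(c),\qquad D(c)=\max_xf_x(c)-\min_xf_x(c),\qquad S(c)=\sum_{t\ge0}D(c\beta^t).$$
The quantity $S$ does not involve $Q$. It will bound the differences between the values of the states for every $Q$.

\begin{lemma}\label{sum}
Let $c=c(n)>0$ be non-random.
\begin{itemize}
\item[a)] If $\limsup c<1$, then $S(c)=o_P(s\wedge1)$.
\item[b)] In general, $S(c)=O_P(1+c)$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a state. Let $f=\ln\val A$, and let $f^{(b)}$ be the same quantity after deleting column $b$. Put $\omega=e^{cY_1}\val A$. By Lemma \ref{matrix}a), an optimal $\nu$ satisfies $\|\nu\|_\infty\le\omega\le1$.

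If $\nu_b\le1/2$, Lemma \ref{matrix}c) gives $0\le f^{(b)}-f\le2\nu_b$. These columns contribute at most $4\omega$ to $\sum_b(f^{(b)}-f)^2$. At most one column has $\nu_b>1/2$. In that case $\omega>1/2$, so $f>-cY_1-\ln2$. Also $f^{(b)}\le-cY_2$, because one of $b_1,b_2$ remains. The Efron--Stein inequality, the Cauchy--Schwarz inequality and Lemma \ref{extreme}c) yield
$$\operatorname{Var}f\le4\E\omega+\E\big[(\ln2+c(Y_1-Y_2))^21_{\{\omega>1/2\}}\big]\le C(1+c)^2(\E\omega)^{1/2}.$$
The $f_x(c)$ are identically distributed, so
\begin{equation}\label{ED}
\E D(c)\le C(1+c)(\E\omega)^{1/4}\le C(1+c).
\end{equation}

a) Here $s\le Cn$. We split the terms of $S(c)$ into three groups.

First consider those $t$ for which $c\beta^t$ is steep. They satisfy $s\beta^t\ge1$ by Lemma \ref{steep}. So there are $O(L)$ of them, and there are none unless $s\ge1$. For each of them Lemma \ref{steep} gives $\E\omega\le2n^{-\eta}$. By \eqref{ED}, their sum has expectation $O(Ln^{-\eta/4})$.

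Next consider those $t\le n$ for which $c\beta^t$ is mild. W.h.p.\ Lemma \ref{mild}a) applies to all of them and to all states. Their sum is then at most
$$3n^{-1/7}\sum_{t\ge0}(s\beta^t\wedge1)\le CLn^{-1/7}(s\wedge1).$$

Finally, on the intersection of the events $\Omega_0$ for all states, the rewards lie in an interval of length at most $L$. Then $D(c\beta^t)\le s\beta^tL$, and the terms with $t>n$ sum to at most $CsL\beta^n=o(s\wedge1)$.

b) By \eqref{ED}, the terms with $c\beta^t>1/2$ have total expectation $O(c)$. The remaining terms form $S(c')$ for some $c'\le1/2$, and a) applies.
\end{proof}

The following is our main result.

\begin{theorem}\label{main}
Assume (A1), and let $Q$ be arbitrary. Fix a state $x$, let $t=t(n)\ge0$ be a non-random stage, and suppose that
$$\gamma\beta^t/\gamma_n^*\to c_\infty\in[0,\infty].$$
Let $(\mu,\nu)$ be a saddle point in \eqref{shapley} for $s=\gamma\beta^t$.
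\begin{itemize}
\item[a)] If $c_\infty\le1$, then $\mu$ and $\nu$ are diffuse.
\item[b)] If $c_\infty>1$, then $\mu$ and $\nu$ are frozen. If in addition $c_\infty<\infty$, they are properly mixed.
\item[c)] If $1<c_\infty<1/\beta$, then $\mu$ and $\nu$ have limit $PD(1/c_\infty)$. If $Q(\cdot|x,a,b)$ does not depend on $(a,b)$, this holds for all $1<c_\infty<\infty$.
\item[d)] If $c_\infty=\infty$ and (A2) holds, then $\mu$ and $\nu$ are asymptotically pure.
\end{itemize}
\end{theorem}

\begin{proof}
Put $W(x,c)=\ln V(x,s)-s\,g(L/n)/(1-\beta)$. Then \eqref{shapley} becomes
\begin{equation}\label{norm}
e^{W(x,c)}=\val\Big(A_x(c)_{ab}\sum_yQ(y|x,a,b)e^{W(y,\beta c)}\Big)_{a,b},
\end{equation}
with the same saddle points. The sum over $y$ lies between the minimum and the maximum of $e^{W(\cdot,\beta c)}$. Therefore
$$\spn W(\cdot,c)\le D(c)+\spn W(\cdot,\beta c).$$
For fixed $n$ and fixed rewards, $W(\cdot,c\beta^k)\to0$ as $k\to\infty$. Iteration gives
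\begin{equation}\label{span}
\spn W(\cdot,c)\le S(c).
\end{equation}
So the matrix in \eqref{norm} is a scalar multiple of a matrix $B$ with $A_x(c)\le B\le\kappa A_x(c)$, where $\ln\kappa=S(\beta c)$. By Lemma \ref{sum} we always have $\ln\kappa=O_P(1+c)$, and we have $\ln\kappa=o_P(s\wedge1)$ if $c_\infty<1/\beta$. If $Q(\cdot|x,a,b)$ does not depend on $(a,b)$, we can take $\kappa=1$. Parts a)--c) now follow from Theorem \ref{one}. We prove d) in three steps.

\emph{Step 1: A pure minimax equation.} Put $\hat r=-H(\xi)$. By Banach's fixed point theorem there is a unique $\phi:E\to\R$ such that for all states $z$
\begin{equation}\label{tropical}
\begin{split}
\phi(z)&=\min_b\max_aM_z(a,b),\\
M_z(a,b)&=\hat r(z,a,b)+\beta\max\{\phi(y):Q(y|z,a,b)>0\}.
\end{split}
\end{equation}
Since $\min_b\max_a\hat r(z,a,b)$ is the variable $-Y_1$ of state $z$, we have $\|\phi\|_\infty=O_P(1)$. Define
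$$N=\max_z\sum_b\exp\big(-2(\max_aM_z(a,b)-\phi(z))\big).$$
The sum for state $z$ is at most $e^{4\|\phi\|_\infty}$ times the variable $Z_2$ of that state. So $N=O_P(1)$ by Lemma \ref{extreme}b).

For $c'>0$ put $\chi(c')=W(\cdot,c')-c'\phi$. By (A2), the entries of the matrix in \eqref{norm}, for state $z$ and parameter $c'$, lie between
$$q_0\,e^{\min\chi(\beta c')}e^{c'M_z(a,b)}\qquad\text{and}\qquad e^{\max\chi(\beta c')}e^{c'M_z(a,b)}.$$
For $c'\ge2$, the bounds on the value in Lemma \ref{matrix}d) therefore give
$$\spn\chi(c')\le\spn\chi(\beta c')+\ln(N/q_0).$$
Starting from $\beta c$, after $O(\ln c)$ iterations we reach a parameter $c''<2$. There $\spn\chi(c'')\le S(c'')+4\|\phi\|_\infty=O_P(1)$ by \eqref{span} and Lemma \ref{sum}b). Hence the matrix in \eqref{norm} is a scalar multiple of a matrix $B$ with
\begin{equation}\label{close}
e^{cM_x(a,b)}\le B_{ab}\le\kappa e^{cM_x(a,b)},\qquad\ln\kappa=O_P(\ln c).
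\end{equation}

\emph{Step 2: Isolation.} Define $a^*$, $b^*$ and $\Delta$ for the matrix $M_x$ as in Lemma \ref{matrix}d). We claim that $1/\Delta=O_P(1)$.

Fix $T>0$ and $\delta\in(0,1)$, and put $T'=2T+1$. Suppose that $\|\phi\|_\infty\le T$ and $\Delta\le\delta$. Then some entry $(a,b)$ satisfies $|M_x(a,b)-\phi(x)|\le\delta$ and is of one of two kinds:
\begin{itemize}
\item[(i)] $b\ne b^*$, and the entry is maximal in its column;
\item[(ii)] $b=b^*$ and $a\ne a^*$.
\end{itemize}
In both cases $|\hat r(x,a,b)|\le T'$, and $\hat r(x,a',b)\le T'$ for all $a'$. In case (i), raise $\hat r(x,a,b)$ to $T'$. In case (ii), lower it to $-T'$. In either case $\phi$ still solves \eqref{tropical}.

Thus $\phi$ equals one of the two solutions of \eqref{tropical} obtained by setting $\hat r(x,a,b)=\pm T'$. Since $Q$ is non-random, these solutions are functions of the other rewards. Consequently $\hat r(x,a,b)$ lies in $[-T',T']$ and within $\delta$ of one of two numbers determined by the other rewards.

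By Lemma \ref{H}a), the density of $\hat r(x,a,b)$ on $[-T',T']$ is at most $2/n$. So for fixed $(a,b)$ the last event has conditional probability at most $8\delta/n$, given the other rewards. The probability that the other entries of column $b$ of $\hat r$ are at most $T'$ is at most
$$\Big(1-\frac{L-T'-1}n\Big)^{n-1}\le\frac{2e^{T'+1}}n.$$
Summing over the $n^2$ entries gives $\PP(\Delta\le\delta,\|\phi\|_\infty\le T)\le16e^{T'+1}\delta$. Choosing first $T$ large and then $\delta$ small proves the claim.

\emph{Step 3: Conclusion.} By \eqref{close} and Lemma \ref{matrix}d),
$$\min\{\mu_{a^*},\nu_{b^*}\}\ge\psi(a^*,b^*)\ge1-2\kappa Ne^{-(c-2)\Delta}.$$
The right-hand side tends to one in probability, because $c\to\infty$, $\ln(\kappa N)=o_P(c)$ and $1/\Delta=O_P(1)$.
\end{proof}

\begin{remark}
Assume (A1) and (A2). Applying Theorem \ref{main} along subsequences shows that the optimal first decision of either player is asymptotically pure \emph{if and only if} $\gamma/\gamma_n^*\to\infty$. The ``only if'' part needs no assumption on $Q$. For uniform rewards, purification thus requires $\gamma/n\to\infty$, although all rewards lie in $[0,1]$.

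If $\gamma/\gamma_n^*\to\infty$, the different regimes occur within a single play. Let $t^*=\ln(\gamma/\gamma_n^*)/\ln(1/\beta)$. The strategies at stage $t$ are asymptotically pure if $t^*-t\to\infty$. They are frozen and properly mixed if $t^*-t$ has a finite positive limit, and diffuse if $t\ge t^*$.

We do not know whether (A2) can be dropped in part d). For general $Q$ and $1/\beta\le c_\infty<\infty$ we have not identified a limit law.
\end{remark}

\subsection{Negative risk-sensitivity $\gamma<0$}\label{sec:neg}

\begin{theorem}\label{neg}
For $\gamma<0$, Theorem \ref{main} holds with $|\gamma|$ in place of $\gamma$, and with $\gamma_n^*$ computed from the density $z\mapsto p(-z)$.
\end{theorem}

\begin{proof}
We have $\frac1\gamma\ln\E e^{\gamma X}=-\frac1{|\gamma|}\ln\E e^{|\gamma|(-X)}$. Exchange the players and replace $r$ by $-r$. This preserves (A1) and (A2).
\end{proof}

The two thresholds can have different orders. For the density $2(1-z)$ on $[0,1]$ they are $2\sqrt{n\ln n}$ for $\gamma>0$ and asymptotically $2n$ for $\gamma<0$.

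\section{Ergodic Game}\label{sec:erg}

We now consider the long-run average of the certainty equivalent, without discounting. Again let $\gamma>0$; the case $\gamma<0$ reduces to this one as in Theorem \ref{neg}. We assume:
\begin{itemize}
\item[(E)] $Q(y|x,a,b)\ge q_0$ for all $x,y,a,b$, where $q_0>0$ does not depend on $n$.
\end{itemize}
The kernel may again depend on the rewards. In multiplicative form, the Poisson equation of \cite{br} reads
\begin{equation}\label{poisson}
\lambda V(x)=\val\Big(e^{\gamma r(x,a,b)}\sum_yQ(y|x,a,b)V(y)\Big)_{a,b},\qquad x\in E.
\end{equation}
Under (E), the right-hand side is continuous in $V$ and strictly positive on the unit simplex. Brouwer's theorem therefore gives a positive solution $(\lambda,V)$ for every $\gamma$. Iterating \eqref{poisson} shows that the value of the game is $(\ln\lambda)/\gamma$, and that the saddle points of these matrices form optimal stationary policies.

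\begin{theorem}
Assume (A1) and (E), and let $c=\gamma/\gamma_n^*\to c_\infty\in[0,\infty]$. Let $(\mu,\nu)$ be a saddle point in \eqref{poisson} for a fixed state.
\begin{itemize}
\item[a)] If $c_\infty\le1$, then $\mu$ and $\nu$ are diffuse.
\item[b)] If $1<c_\infty<\infty$, then $\mu$ and $\nu$ are frozen and properly mixed.
\item[c)] If $c_\infty=\infty$, then $\mu$ and $\nu$ are asymptotically pure.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume $q_0\le1/2$. Normalize $\min V=1$ and write $\max V=e^\tau$. All sums $\sum_yQ(y|x,a,b)V(y)$ lie between $1-q_0+q_0e^\tau$ and $q_0+(1-q_0)e^\tau$. So the matrix in \eqref{poisson} is a scalar multiple of a matrix $B$ with $A_x(c)\le B\le\kappa A_x(c)$, where
$$\kappa=\frac{q_0+(1-q_0)e^\tau}{1-q_0+q_0e^\tau}\le\frac1{q_0}.$$
Theorem \ref{one} now gives b), and it gives a) for $c_\infty>0$.

For $c_\infty=0$ we use Birkhoff's contraction estimate. The derivative of $\ln\kappa$ with respect to $\tau$ is
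$$\frac{(1-2q_0)e^\tau}{(q_0+(1-q_0)e^\tau)(1-q_0+q_0e^\tau)}\le1-2q_0,$$
by the weighted inequality of arithmetic and geometric means. Hence $\ln\kappa\le(1-2q_0)\tau$. On the other hand, \eqref{poisson} gives $\tau\le D(c)+\ln\kappa$. Therefore $\ln\kappa\le D(c)/(2q_0)$. This is $o_P(\gamma\wedge1)$ by Lemma \ref{sum}a), applied with $\beta=1/2$, and Theorem \ref{one}a) applies.

For c), apply Lemma \ref{matrix}d) with $M=-H(\xi)$. Here $N=e^{-2Y_1}Z_2$ and $\Delta=\min\{Y_1-Y_2,\,H(m'_{b_1})-Y_1\}$. By Lemma \ref{extreme}, both $N$ and $1/\Delta$ are $O_P(1)$. Since $\kappa\le1/q_0$ and $c\to\infty$, it follows that $\psi(a_1,b_1)\to1$ in probability.
\end{proof}

\end{document}
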